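# Implicitly Learning to Reason under Symmetry Can Require Busy Beaver Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many partial examples are needed to certify the validity of a ground query over an infinite domain of names. For arbitrary distributions, Belle and Juba showed that $O(1/\gamma^2)$ examples certify, to within $\gamma$, the validity guaranteed by a frequently witnessed implicit knowledge base. If the distribution treats all names symmetrically, the same knowledge base guarantees more, including conclusions about individuals that are never observed. We determine the cost of certifying this stronger guarantee, for a fixed finite vocabulary and query, when knowledge is witnessed on $k$ fixed names.

The worst-case number of examples is $\Theta(1/\gamma^2)$ for $k=1$ and $\Theta(1/\gamma^4)$ for $k=2$. For every $k\ge3$ it is finite but outgrows every computable function. It lies between $\mathrm{BB}(\ell-O(1))$ and $\mathrm{BB}(\ell+O(\log\ell))$, where $\ell=\log_2(1/\gamma)$ and $\mathrm{BB}$ is the busy beaver function for prefix-free programs. The lower bound applies to learners with unlimited computational power. It uses predicates of arity at most two, a query consisting of one atom, and one knowledge base, witnessed at the highest rate that symmetry allows. With a query on four names, it holds even when every example describes three individuals completely.

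## 1 Introduction

An agent that learns about some individuals will sooner or later be asked about others. First-order logic can carry knowledge from the one group to the other, and PAC semantics [Valiant, 2000] supplies a standard of correctness for knowledge obtained from data: a formula is $p$-valid if it holds with probability at least $p$ in a random world. Building on the propositional work of Juba [2013], Belle and Juba [2019] showed that first-order knowledge can be used in this semantics without ever being written down. If some knowledge base (KB) entails the query and is witnessed in a fraction $p$ of the partial examples, their algorithm estimates a validity of at least $p-\gamma$. It needs only $O(1/\gamma^2)$ examples, whatever the KB.

Their proof uses the symmetry of names in the *language*, and assumes nothing about the *distribution*. In that generality, $p$ is the best conclusion one can draw. But then observations of Alice and Bob say nothing, by themselves, about Carol. The natural way to improve the theorem is to assume that the distribution is also invariant under renaming, as is usual in statistical relational learning. A KB witnessed at rate $p$ now guarantees the query some optimal validity $v(p)$. This is at least $p$ when the KB entails the query, and it can be large even when the two have no names in common. Can implicit learning deliver $v(p)$ in place of $p$?

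In this work, we show that it always can, and we determine the price. Fix a finite vocabulary and a ground query, and let implicit KBs be witnessed on $k$ fixed names. With $\ell=\log_2(1/\gamma)$, the numbers of examples are as follows.

| Names | Sufficient for every query | Necessary for some query |
|---|---|---|
| $k=1$ | $O(\gamma^{-2})$ | $\Omega(\gamma^{-2})$ |
| $k=2$ | $O(\gamma^{-4})$ | $\Omega(\gamma^{-4})$ |
| $k\ge3$ | $\mathrm{BB}(\ell+2\log_2\ell+O(1))$ | $\mathrm{BB}(\ell-O(1))$ |

The constants depend on $k$, the vocabulary and the query. The last lower bound is our main result. We construct a KB on three names that is witnessed in more than 99% of the examples, and for which the guaranteed validity of the atom $Q(1)$ is a rational multiple of Chaitin's halting probability. Giving the learner this number does not help. It still cannot tell its examples from those of another symmetric distribution, under which $Q(1)$ is less valid.

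Later work on first-order implicit learning measures completeness against a class of proofs. Ge et al. [2026] combine implicit learning with sum-of-squares inference in which moments related by renaming are identified. Their guarantee concerns refutations of bounded degree and norm. Ge and Juba [2026] treat universal queries, assuming bounded concealment and proofs of bounded space. Our result shows that, for symmetric distributions, no method can replace a proof-relative guarantee by the full semantic one at a computable cost in examples.

We remark that the closest mathematical work concerns relational marginals and graph limits. Kuželka et al. [2018] and Jaeger and Schulte [2020] study which statistics of small substructures are realizable in large domains. Hatami and Norine [2011] prove that linear inequalities between subgraph densities are undecidable. Li and Liu [2026] encode Turing machines in hypergraph Turán problems, so that halting changes the extremal density or the extremal limits. From the theory of finitely forcible graph limits [Lovász and Szegedy, 2011; Cooper et al., 2018] we borrow two ideas: forcing degrees through equality in Cauchy–Schwarz, and using parts of geometrically decreasing size. Undecidability alone gives no sample bound against an unrestricted learner, however. For that, the examples must enforce a computation while revealing almost nothing of its effect on the query. We achieve this with a single KB on three names, and we prove that two names cannot do it.

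## 2 Logical Framework

**Language:** We fix a finite vocabulary of predicates, each of arity at least one. The *names* are the positive integers, and $[n]=\{1,\dots,n\}$. A ground formula is *over* a set of names if it mentions no others. A *query* $\alpha$ is a ground formula.

**Semantics:** A *model* assigns a truth value to every ground atom. For a distribution $D$ over models, $D(\psi)$ is the probability that $\psi$ holds, which we call its *validity*.

**Observability:** A *partial model* assigns truth values to finitely many atoms. A *mask* sends each model to a partial model that agrees with it. The choice of atoms to reveal may depend on the model. A *masking process* $\Theta$ is a random mask. Examples are drawn independently from the resulting distribution $\Theta(D)$. A set of ground clauses is *witnessed* in a partial model if each clause has a literal that is true there.

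**Representation:** A *$k$-KB* is a set $\mathcal I$ of ground clauses over $[k]$, read as their conjunction. There are finitely many $k$-KBs, say $F$. The *witnessing rate* $w(\mathcal I)$ is the probability that $\mathcal I$ is witnessed in an example. Clearly $w(\mathcal I)\le D(\mathcal I)$.

This covers the proper$^+$ KBs of Belle and Juba, since witnessing a universally quantified clause on $[k]$ means witnessing its grounding over $[k]$. Like their algorithm, we use an explicit KB $\Delta$ only through a finite grounding. We therefore absorb it into the query, replacing $\alpha$ by $\mathrm{GND}(\Delta,[k])\supset\alpha$. By the grounding theorem of Belle [2017], this preserves their entailments once $[k]$ contains all the names mentioned and as many new ones as the rank.

**Programs:** Fix a universal prefix-free machine [Chaitin, 1975]. Let $\mathrm{BB}(\ell)$ be the longest running time of a halting program of at most $\ell$ bits, or $0$ if there is none. This function eventually exceeds every computable function. The halting probability is
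$$\Omega=\sum_{P\text{ halts}}2^{-|P|}\in(0,1).$$
For a fixed partial computable function $f$ from bit strings to natural numbers, whenever $f(s)$ is defined we have
$$f(s)\le \mathrm{BB}\big(|s|+2\log_2|s|+O(1)\big),\tag{1}$$
because a program of that length prints $f(s)$ in unary.

## 3 Symmetry in PAC-Semantics

**Definition 1:** A distribution over models is *symmetric* (or exchangeable) if it is invariant under every permutation of finitely many names.

We use de Finetti's theorem in the following form [Kallenberg, 2005]. For an infinite exchangeable sequence with values in a finite set, the vector $\pi$ of limiting frequencies exists almost surely. Given $\pi$, the terms are independent with law $\pi$.

The symmetric distributions form a convex, weakly compact set, on which $D\mapsto D(\psi)$ is continuous for each ground $\psi$. The extrema in the next definition are therefore attained.

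**Definition 2:** Fix a query $\alpha$. For a $k$-KB $\mathcal I$, let $p_{\mathcal I}$ be the maximum of $D(\mathcal I)$ over symmetric $D$. For real $p\le p_{\mathcal I}$, the *guaranteed validity* is
$$v_{\mathcal I}(p)=\min\{D(\alpha): D\text{ symmetric},\ D(\mathcal I)\ge p\}.$$

Suppose we minimized over all distributions instead, with $\mathcal I$ satisfiable, $\alpha$ falsifiable and $p\in[0,1]$. The answer would be $p$ if $\mathcal I\models\alpha$, and $0$ otherwise. That is exactly the guarantee of Belle and Juba. Symmetry improves on it.

**Example 3:** Let $\mathcal I=\{P(1)\lor P(2),\ \neg P(1)\lor\neg P(2)\}$. If $\pi$ is the limiting frequency of $P$, then $D(\mathcal I)=\mathbb E[2\pi(1-\pi)]\le1/2$. Equality forces $\pi=1/2$ almost surely. So if $\mathcal I$ is witnessed in half of the examples, then $P(7)\lor P(8)\lor P(9)$ is $7/8$-valid, even if no example mentions these names.

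We now ask for the two guarantees of Belle and Juba's main theorem, over symmetric distributions.

**Definition 4:** A *$(k,\gamma)$-learner* for $\alpha$ is a randomized map, not necessarily computable, from $m$ examples to a number $\hat p$. For every symmetric $D$ and every $\Theta$, it must satisfy the following with probability at least $2/3$:

- **I.** $\hat p\le D(\alpha)+\gamma$.
- **II.** $\hat p\ge v_{\mathcal I}(w(\mathcal I))-\gamma$ for every $k$-KB $\mathcal I$.

We write $m_k(\alpha,\gamma)$ for the least $m$ for which such a learner exists.

Belle and Juba let the extra names vary between examples. To use symmetry we must fix them in advance: every lottery has a winner, but a given ticket rarely wins (see also [Ge et al., 2026]). One can keep both guarantees by running both algorithms and returning the larger estimate.

All our lower bounds rest on the following observation.

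**Lemma 5:** *Let $D,D'$ be symmetric, and let the $k$-KB $\mathcal I$ be witnessed at rate $p$ under $\Theta(D)$. Suppose $v_{\mathcal I}(p)>D'(\alpha)+2\gamma$. If a $(k,\gamma)$-learner uses $m$ examples, then $\Theta(D)^m$ and $\Theta(D')^m$ are at total variation distance at least $1/3$.*

**Proof:** The event $\hat p\ge v_{\mathcal I}(p)-\gamma$ has probability at least $2/3$ under the first distribution, by II. It has probability at most $1/3$ under the second, by I. ∎

## 4 Implicit Learnability

We first show that finitely many examples always suffice. Choose $q\ge k$ so that $\alpha$ is over $[q]$. For $n\ge q$, put $\varepsilon_n=q^2/n$. Let $\mathcal E_n$ be the set of permutation-invariant distributions on assignments to the atoms over $[n]$. This is a rational polytope, and it contains the restriction of every symmetric $D$. A standard sampling argument [Diaconis and Freedman, 1980] gives an approximate converse.

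**Lemma 6:** *For each $\mu\in\mathcal E_n$ there is a symmetric $D$ with $|D(\psi)-\mu(\psi)|\le\varepsilon_n$ for all $\psi$ over $[q]$.*

**Proof:** Draw an assignment from $\mu$, and independent uniform $h(1),h(2),\ldots\in[n]$. Give each atom $R(x_1,\dots,x_j)$ the value of $R(h(x_1),\dots,h(x_j))$. The result is symmetric. With probability at least $1-\varepsilon_n$, the map $h$ is injective on $[q]$. Conditioned on this, the atoms over $[q]$ are distributed as under $\mu$. ∎

The sample size is governed by the sensitivity of the guarantee to errors in the rate. Define
$$\omega(\varepsilon)=\max_{\mathcal I}\big[v_{\mathcal I}(p_{\mathcal I})-v_{\mathcal I}(p_{\mathcal I}-\varepsilon)\big].$$

**Lemma 7:** *Each $v_{\mathcal I}$ is convex and nondecreasing, and $v_{\mathcal I}(p)-v_{\mathcal I}(p-\varepsilon)\le\omega(\varepsilon)$ for all $p\le p_{\mathcal I}$. Moreover, $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.*

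**Proof:** Monotonicity is immediate, and convexity follows by mixing minimizers. The increments of a convex function are nondecreasing, which gives the inequality. Finally, take minimizers for the rates $p_{\mathcal I}-1/j$. Any limit point has $D(\mathcal I)\ge p_{\mathcal I}$, so $v_{\mathcal I}(p_{\mathcal I}-1/j)\to v_{\mathcal I}(p_{\mathcal I})$. There are only finitely many $\mathcal I$. ∎

> **Algorithm 1: Implicit learning under symmetry**
>
> **Input:** $m$ partial models, a query $\alpha$, and integers $k$ and $n\ge q$.
>
> 1. For each $k$-KB $\mathcal I$, compute the fraction $\hat w(\mathcal I)$ of examples that witness it.
> 2. Minimize $\mu(\alpha)$ over $\mu\in\mathcal E_n$, subject to $\mu(\mathcal I)\ge\hat w(\mathcal I)-\varepsilon_n$ for all $\mathcal I$.
> 3. Return the minimum, or $0$ if this linear program is infeasible.

**Theorem 8:** *Let $D$ be symmetric and $m\ge\ln(6F)/(2\varepsilon_n^2)$. With probability at least $2/3$, Algorithm 1 returns $\hat p$ such that, for every $k$-KB $\mathcal I$,*
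$$v_{\mathcal I}\big(w(\mathcal I)-3\varepsilon_n\big)-\varepsilon_n\ \le\ \hat p\ \le\ D(\alpha).$$
*In particular, $m_k(\alpha,\gamma)\le Fn^2$ whenever $\omega(3\varepsilon_n)+\varepsilon_n\le\gamma$.*

**Proof:** By Hoeffding's inequality and a union bound, with probability at least $2/3$ we have $|\hat w(\mathcal I)-w(\mathcal I)|\le\varepsilon_n$ for all $\mathcal I$. Assume this.

**Part I: soundness.** Since $D(\mathcal I)\ge w(\mathcal I)$, the restriction of $D$ is feasible. So $\hat p\le D(\alpha)$.

**Part II: completeness.** Apply Lemma 6 to an optimal $\mu$. We obtain a symmetric $D'$ with $D'(\mathcal I)\ge w(\mathcal I)-3\varepsilon_n$ and $D'(\alpha)\le\hat p+\varepsilon_n$. This gives the lower bound on $\hat p$.

The last claim follows from Lemma 7 and $\ln(6F)\le2F$. ∎

So $m_k(\alpha,\gamma)$ is finite. The compactness argument gave no rate, but a short piece of advice suffices to compute one.

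**Theorem 9:** *For every vocabulary, $k$ and $\alpha$, and with $\ell=\lceil\log_2(1/\gamma)\rceil$,*
$$m_k(\alpha,\gamma)\le\mathrm{BB}\big(\ell+2\log_2\ell+O(1)\big).$$

**Proof:** Let $p^n_{\mathcal I}=\max_{\mu\in\mathcal E_n}\mu(\mathcal I)$, and let
$$u^n_{\mathcal I}=\min\{\mu(\alpha):\mu\in\mathcal E_n,\ \mu(\mathcal I)\ge p^n_{\mathcal I}-4\varepsilon_n\}.$$
Both are rationals computable by linear programming. Lemma 6 gives $p_{\mathcal I}\le p^n_{\mathcal I}\le p_{\mathcal I}+\varepsilon_n$, and hence
$$v_{\mathcal I}(p_{\mathcal I}-5\varepsilon_n)-\varepsilon_n\ \le\ u^n_{\mathcal I}\ \le\ v_{\mathcal I}(p_{\mathcal I}-3\varepsilon_n).$$
Thus $u^n_{\mathcal I}\to v_{\mathcal I}(p_{\mathcal I})$.

Let $b_{\mathcal I}$ be the largest multiple of $2^{-\ell-1}$ strictly below $v_{\mathcal I}(p_{\mathcal I})$. Let $n_{\mathcal I}$ be the least $n\ge q$ with $u^n_{\mathcal I}>b_{\mathcal I}$ and $\varepsilon_n\le2^{-\ell-1}$. Put $n=\max_{\mathcal I}n_{\mathcal I}$. By monotonicity, $v_{\mathcal I}(p_{\mathcal I}-3\varepsilon_n)>b_{\mathcal I}$ for every $\mathcal I$. Therefore $\omega(3\varepsilon_n)+\varepsilon_n\le2^{-\ell}\le\gamma$, and $Fn^2$ examples suffice.

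The number $n$ can be computed from $\ell$, one maximizing $\mathcal I$, and its $b_{\mathcal I}$. These fit in a string of $\ell+O(1)$ bits whose length determines $\ell$. Now apply (1). ∎

## 5 One and Two Names

With few names, Theorem 9 is far from the truth. We need an error bound of Luo and Sturm [2000]: if a quadratic polynomial $f$ has a nonempty zero set $Z$ within a polytope, then there is a constant $C$ such that $\operatorname{dist}(x,Z)\le C|f(x)|^{1/2}$ throughout the polytope.

**Theorem 10:** *For every vocabulary and query, $m_1(\alpha,\gamma)=O(\gamma^{-2})$ and $m_2(\alpha,\gamma)=O(\gamma^{-4})$. Each bound is tight for some query over unary predicates.*

**Proof:** **Part I: upper bounds.** By Theorem 8, it suffices to show $\omega(\varepsilon)=O(\varepsilon)$ for $k=1$ and $\omega(\varepsilon)=O(\sqrt\varepsilon)$ for $k=2$. Given a symmetric $D$ with $D(\mathcal I)\ge p_{\mathcal I}-\varepsilon$, we will modify its models to reach rate $p_{\mathcal I}$, while rarely changing an atom over $[q]$. The *type* of a name is the assignment to the atoms that mention only that name.

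Let $k=1$. If $\mathcal I$ is unsatisfiable, then $p_{\mathcal I}=0$ and no change is needed. Otherwise $p_{\mathcal I}=1$, and we replace each type that violates $\mathcal I$ by a fixed type that satisfies it. This affects $[q]$ with probability at most $q\varepsilon$.

Let $k=2$. The *link* of two names is the assignment to the atoms that mention exactly those two. The *score* of a pair is the fraction of its two orderings that satisfy $\mathcal I$, so it is $0$, $1/2$ or $1$. Let $A_{ss'}$ be the largest score possible for types $s,s'$, and call a link *best* if it attains this score. If $\pi$ is the frequency vector of types, then
$$D(\mathcal I)\le\mathbb E[\pi^{\top}A\pi]-\tfrac12\Pr[\text{the link of }\{1,2\}\text{ is not best}].$$

Let $\lambda$ be the maximum of $\pi^\top A\pi$ on the simplex, and $Z$ the set of maximizers. Drawing types independently from a point of $Z$, and then uniformly random best links, shows that $p_{\mathcal I}=\lambda$. Consequently $\mathbb E[\lambda-\pi^\top A\pi]\le\varepsilon$, and a given link fails to be best with probability at most $2\varepsilon$.

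Let $\pi'$ be the lexicographically first point of $Z$ nearest to $\pi$. The Luo–Sturm bound and Jensen's inequality give $\mathbb E\|\pi-\pi'\|_1=O(\sqrt\varepsilon)$. Redraw the type of each name independently, given its old type, according to the standard maximal coupling of $\pi$ and $\pi'$. Then replace each link that is not best by an independent, uniformly random best link.

This procedure commutes with renaming, so its output is symmetric. Given $\pi$, the new types are independent with law $\pi'$, so the new validity of $\mathcal I$ is $\lambda$. An atom over $[q]$ changes only if a name in $[q]$ changes type, or a link within $[q]$ was not best originally. This has probability $O(\sqrt\varepsilon)$.

**Part II: lower bounds.** By Pinsker's inequality, $m$ independent samples from distributions with chi-squared divergence $\chi^2$ are at total variation distance at most $\sqrt{m\chi^2/2}$. So Lemma 5, when it applies, gives $m\ge2/(9\chi^2)$.

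For $k=1$, take $\mathcal I=\{P(1)\}$ and $\alpha=P(1)$, and reveal only this atom. Compare independent atoms of probability $1/2$ with independent atoms of probability $1/2-3\gamma$. Here $\chi^2=36\gamma^2$.

For $k=2$, take the KB of Example 3 and $\alpha=(H(1)\equiv P(2))$, and reveal only $P(1)$ and $P(2)$. At rate $1/2$, the types are conditionally independent and $P$ has frequency $1/2$. Hence $v_{\mathcal I}(1/2)=1/2$.

Define $D_\eta$ by tossing a fair coin. On heads, $H$ holds everywhere and the $P$-atoms are independently true with probability $1/2-\eta$. On tails, $H$ holds nowhere and that probability is $1/2+\eta$. Then $D_\eta(\alpha)=1/2-\eta$, and each of the four possible examples has probability $1/4\pm\eta^2$. The KB is witnessed at rate $1/2$ under $D_0$. Comparing $D_0$ with $D_{3\gamma}$ gives $\chi^2=16(3\gamma)^4$. ∎

## 6 Three Names

We now come to the main result. Every $3$-KB is a $k$-KB for $k\ge3$, so the lower bound applies to all such $k$.

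**Theorem 11:** *There are a finite vocabulary of unary and binary predicates, an integer $d\ge100$, and a $3$-KB $\mathcal I$ with $p_{\mathcal I}=1-1/(3d)$, such that the query $Q(1)$ has $v_{\mathcal I}(p_{\mathcal I})=\Omega/d$ and*
$$m_3\big(Q(1),\gamma\big)\ \ge\ \mathrm{BB}\big(\log_2(1/\gamma)-O(1)\big).$$
*The bound holds even if condition II is required only for this $\mathcal I$ and one fixed distribution of examples.*

Intuitively, $\mathcal I$ is witnessed so often that almost every model must contain an infinite computation, carried out by increasingly rare individuals. Each time the computation finds a halting program, it forces $Q$ on a further share of the population. An example reveals $Q(y)$ only when it also contains an individual that forces it. To certify the share due to a slow program, the learner must therefore meet an individual from a late stage of the computation.

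**Machine:** We begin by expressing the computation in linear equations. A *linear machine* has $r$ nonnegative real registers, a finite directed multigraph with a start vertex, and an initial vector $\rho_0\in\{0,1\}^r$. Each edge $e$ carries an $h\times2r$ integer matrix $G_e$. From a vertex with register vector $\rho$, a *legal step* consists of an outgoing edge $e$ and a vector $\rho'\ge0$ with $G_e(\rho,\rho')=0$.

**Lemma 12:** *There is a linear machine that has exactly one legal step $(e_t,\rho_{t+1})$ at every time $t\ge0$ of its run, and whose run satisfies:*

1. *All registers stay in $[0,1]$.*
2. *One register, the clock, has value $2^{-t}$.*
3. *Another, the accumulator, has nondecreasing values $a_t$ with limit $\Omega$.*
4. *$\Omega-a_{\mathrm{BB}(\ell)}\ge2^{-\ell}$ for all sufficiently large $\ell$.*

**Proof:** Take a deterministic counter machine [Minsky, 1967] that starts with empty counters and simulates all programs in parallel, forever. Let it execute a special instruction *emit* exactly once for each halting program. It does so with the program's length in the first counter, and only after at least as many steps as the program took.

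We use the standard encoding of a counter value $c$ by registers $x=2^{-c}$ and $\bar x=1-x$. We add registers $\mathit{one}$, $\mathit{clock}$ and $\mathit{acc}$, initially $1,1,0$. The vertices are the instructions. By default, an edge carries the equations
$$\mathit{one}'=\mathit{one},\quad 2\,\mathit{clock}'=\mathit{clock},\quad \mathit{acc}'=\mathit{acc},\quad x'=x,\quad x'+\bar x'=\mathit{one},$$
with the last two repeated for every counter. The instructions modify these as follows.

- An increment replaces $x'=x$ by $2x'=x$.
- An emit replaces $\mathit{acc}'=\mathit{acc}$ by $\mathit{acc}'=\mathit{acc}+x_1$.
- A conditional decrement has two edges. The zero edge adds $x=\mathit{one}$. The other replaces $x'=x$ by $x'=2x$, which is possible only when $x\le1/2$, since $\bar x'\ge0$.

Pad the matrices with zero rows. The only legal step is now the step of the counter machine, which gives properties 1–3. For property 4, take a program of length at most $\ell$ with running time $\mathrm{BB}(\ell)$. It contributes at least $2^{-\ell}$ to $\Omega$, and this contribution is not yet included in $a_{\mathrm{BB}(\ell)}$. ∎

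**Colours:** Register values will be densities of sets of names. We have only one witnessing rate with which to enforce all the equations between these densities. We will use it to make certain vector-valued colourings uniform. The difference of two uniform colourings has mean zero, and the next lemma gives a converse. Step functions are taken to be constant on finitely many half-open intervals.

**Lemma 13:** *For each finite $\Gamma\subset\mathbb Z^h$ there is a finite $K\subset\mathbb Z^h$, of size $d\ge100$, with the following property. Let $g:[0,1)\to\Gamma$ be a step function that has integral zero and vanishes outside $[0,2/d)$. Then $g=c'-c$ for step functions $c,c':[0,1)\to K$, each of which takes every value on a set of measure $1/d$.*

**Proof:** Consider the cone of nonnegative vectors $(\lambda_u)_{u\in\Gamma\setminus\{0\}}$ with $\sum_u\lambda_uu=0$. It is rational and polyhedral, so it is generated by finitely many nonnegative integer vectors $n^1,\dots,n^J$. For each $j$, fix a closed walk from the origin of $\mathbb Z^h$ that takes the step $u$ exactly $n^j_u$ times. Let $K_0$ consist of the origin and all points on these walks. Let $K_1$ be a translate of $K_0$ disjoint from it, so that each walk has a second copy in $K_1$. Take any finite $K\supseteq K_0\cup K_1$ of size $d\ge100$.

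Given $g$, let $\lambda_u$ be the measure of $\{g=u\}$, and write $\lambda=\sum_j\theta_jn^j$ with $\theta_j\ge0$. Cut the support of $g$ into pieces, one for each step of each copy of each walk. The piece for a step $u$ of walk $j$ lies in $\{g=u\}$ and has measure $\theta_j/2$. On this piece, let $c$ and $c'$ be the points where the step begins and ends.

The walks are closed, so each colour has so far received the same measure under $c$ as under $c'$. Half of the support is coloured from $K_0$ and half from $K_1$, so this measure is at most $1/d$. Outside the support, take $c=c'$ and bring every colour up to measure $1/d$. ∎

Apply the lemma to the set $\Gamma$ of all $G_e(b,b')$, where $e$ is an edge and $b,b'\in\{0,1\}^r$. Fix the resulting $K$ and $d$, and a colour $\kappa\in K$. Put $p=1-1/(3d)$.

**Knowledge base:** Besides the unary predicate $Q$, we use the following finite-valued attributes.

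- A name $x$ has $\mathrm{phase}(x)\in\{0,1,2\}$ and a machine edge $\mathrm{edge}(x)$.
- An ordered pair has $\mathrm{col}(x,y)\in K$ and $\mathrm{old}(x,y),\mathrm{new}(x,y)\in\{0,1\}^r$.

Each coordinate of old and new is a binary predicate. We write $\mathrm{Acc}(x,y)$ for the accumulator coordinate of $\mathrm{old}(x,y)$. The other attributes are coded by unary or binary predicates, in such a way that every bit pattern denotes some value. The *class* of $y$ as seen by $x$ is
$$\mathrm{class}(x,y)=\big(\mathrm{phase}(y),\mathrm{col}(x,y)\big),$$
which has $3d$ possible values. For distinct names, write $x\to z$ in either of two cases:

- $x$ has phase $1$ or $2$, $z$ has phase $0$, and the clock coordinate of $\mathrm{new}(x,z)$ is $1$;
- $x$ has phase $0$, $z$ has phase $1$, and the clock coordinate of $\mathrm{old}(x,z)$ is $1$.

The *rules*, for distinct names $x,y,z$, are these.

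**(R1)** If $x$ has phase $2$, then $\mathrm{new}(x,y)$ is $\rho_0$ when $\mathrm{col}(x,y)=\kappa$, and is $0$ otherwise.

**(R2)** If $x\to z$ and $z$ has phase $0$, then $\mathrm{old}(z,y)=\mathrm{new}(x,y)$. In addition, $\mathrm{edge}(z)$ leaves the start vertex if $x$ has phase $2$, and leaves the head of $\mathrm{edge}(x)$ if $x$ has phase $1$.

**(R3)** If $x\to z$ and $x$ has phase $0$, then $\mathrm{edge}(z)=\mathrm{edge}(x)$, $\mathrm{new}(z,y)=\mathrm{new}(x,y)$, and
$$\mathrm{col}(z,y)-\mathrm{col}(x,y)=G_{\mathrm{edge}(x)}\big(\mathrm{old}(x,y),\mathrm{new}(x,y)\big).$$

**(R4)** $\neg\mathrm{Acc}(x,y)\lor Q(y)$.

The KB $\mathcal I$ states that $\mathrm{class}(1,2)\ne\mathrm{class}(1,3)$, and that the rules hold for every ordering of $1,2,3$. We write it in clausal form, with $Q$ occurring only in the six instances of (R4).

For a function $f$ on names, let $\langle f\rangle_j$ denote its limiting average over the names of phase $j$. Changing finitely many values does not affect this average.

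**Lemma 14:** *Every symmetric $D$ has $D(\mathcal I)\le p$. If equality holds, then almost every model has the following properties.*

1. *Each phase has density $1/3$, and the rules hold for all distinct names.*
2. *For every $t$, some name $x_t$ of phase $0$ has $\langle\mathrm{Acc}(x_t,\cdot)\rangle_j=a_t/d$ for $j=0,1,2$.*

*In that case, $Q$ has density at least $\Omega/d$ almost surely, and so $D(Q(1))\ge\Omega/d$.*

**Proof:** Fix $x$. As $y\ne x$ varies, the assignments to the atoms over $\{x,y\}$ form an exchangeable sequence. So all their limiting frequencies exist almost surely. If $\pi$ is the frequency vector of $\mathrm{class}(x,\cdot)$, then for distinct $x,y,z$,
$$\Pr[\mathrm{class}(x,y)=\mathrm{class}(x,z)]=\mathbb E\sum_i\pi_i^2\ \ge\ \frac1{3d}.$$
Equality holds only if $\pi$ is almost surely uniform. This proves $D(\mathcal I)\le p$.

**Part I: the rules hold everywhere.** Suppose $D(\mathcal I)=p$. Then the classes are uniform. Also, the probability that $\mathrm{class}(1,2)\ne\mathrm{class}(1,3)$ while a rule fails on $\{1,2,3\}$ is zero. By symmetry and countability, almost every model satisfies both of the following.

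- Every name sees each class with density $1/(3d)$.
- The rules hold on every ordering of any triple in which one member sees the other two in different classes.

Fix such a model, in which the above limits also exist. Each phase has density $1/3$. If two members of a triple have different phases, the third sees them in different classes, so the rules hold on that triple. This covers (R2) and (R3), because $x\to z$ requires different phases. Rules (R1) and (R4) involve only $x$ and $y$, and we can add a third name whose phase differs from that of $y$.

**Part II: the model runs the machine.** By uniformity, $\langle\mathrm{col}(x,\cdot)\rangle_j$ is the mean of $K$, for every $x$ and $j$. We construct a chain
$$z_{-1}\to x_0\to z_0\to x_1\to z_1\to\cdots$$
in which $\mathrm{edge}(z_t)=e_t$ for $t\ge0$, and $\langle\mathrm{new}(z_{t-1},\cdot)\rangle_j=\rho_t/d$ for all $t\ge0$ and all $j$.

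Let $z_{-1}$ be any name of phase $2$. It has the required averages by (R1). Suppose $z_{t-1}$ has been found. The clock coordinate of its average is $2^{-t}/d>0$ in every phase. So there is a name $x_t$ of phase $0$ with $z_{t-1}\to x_t$. By (R2), $\mathrm{edge}(x_t)$ leaves the machine's current vertex, and
$$\langle\mathrm{old}(x_t,\cdot)\rangle_j=\rho_t/d.\tag{2}$$
The clock coordinate is again positive, so there is a name $z_t$ of phase $1$ with $x_t\to z_t$. Average the equation in (R3) over the names $y$ of phase $j$. The colour terms cancel, leaving
$$0=G_{\mathrm{edge}(x_t)}\big(\rho_t/d,\ \langle\mathrm{new}(x_t,\cdot)\rangle_j\big).$$
After multiplication by $d$, this describes a legal step. There is only one, so $\mathrm{edge}(x_t)=e_t$ and $\langle\mathrm{new}(x_t,\cdot)\rangle_j=\rho_{t+1}/d$. Rule (R3) passes both facts to $z_t$, which completes the induction.

Property 2 is the accumulator coordinate of (2). By (R4), the density of $Q$ is at least $a_t/d$ for every $t$, and hence at least $\Omega/d$. Its expectation is $D(Q(1))$. ∎

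**Examples:** Let $\Theta$ be the following deterministic mask. It reveals every atom over $[3]$ whose predicate is not $Q$. For $y\in[3]$, it reveals $Q(y)$ exactly when $\mathrm{Acc}(x,y)$ holds for some other $x\in[3]$. It reveals nothing else. Whenever $\mathcal I$ is true, it is witnessed under this mask. Put $a_\infty=\Omega$.

**Lemma 15:** *There are symmetric distributions $D_T$, for $T=0,1,\ldots,\infty$, such that:*

1. *$D_T(Q(1))=a_T/d$.*
2. *$\mathcal I$ is witnessed at rate $p$ under $\Theta(D_\infty)$.*
3. *For finite $T$, the total variation distance between $\Theta(D_T)$ and $\Theta(D_\infty)$ is at most $2^{-T}$.*

**Proof:** Partition $[0,2/d)$ into consecutive intervals $J_0,J_1,\ldots$, where $J_t$ has length $2^{-t}/d$. Define $B_t:[0,1)\to\{0,1\}^r$ as follows. Its clock coordinate is the indicator of $J_t$. Every other coordinate $i$ is the indicator of $[0,\rho_{t,i}/d)$. Then $B_t$ has integral $\rho_t/d$ and vanishes outside $[0,2/d)$. Since $G_{e_t}(\rho_t,\rho_{t+1})=0$, Lemma 13 gives uniform colourings $c_t,c'_t$ with
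$$c'_t-c_t=G_{e_t}(B_t,B_{t+1}).$$
Let $c_*$ be a uniform colouring that equals $\kappa$ exactly on $[0,1/d)$.

Give each name $y$ a uniform point $\xi_y\in[0,1)$ and a uniform phase, all independently. A name $x$ *works at time $t$* if it has phase $0$ or $1$ and $\xi_x\in J_t$. Such a name has $\mathrm{edge}(x)=e_t$. For $y\ne x$, set the remaining attributes by this table.

| Name $x$ | $\mathrm{old}(x,y)$ | $\mathrm{new}(x,y)$ | $\mathrm{col}(x,y)$ |
|---|---|---|---|
| phase $0$, works at time $t$ | $B_t(\xi_y)$ | $B_{t+1}(\xi_y)$ | $c_t(\xi_y)$ |
| phase $1$, works at time $t$ | $0$ | $B_{t+1}(\xi_y)$ | $c'_t(\xi_y)$ |
| phase $2$ | $0$ | $B_0(\xi_y)$ | $c_*(\xi_y)$ |
| any other | $0$ | $0$ | $c_*(\xi_y)$ |

Use one fixed code for each attribute value, and fixed defaults for anything unspecified. Finally, let $Q(y)$ hold exactly when $\xi_y<a_T/d$. This defines a symmetric $D_T$ with property 1. Only $Q$ depends on $T$.

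Rule (R1) holds because $B_0$ equals $\rho_0$ on $[0,1/d)$ and vanishes elsewhere. The arrows $x\to z$ are of just three kinds:

- from phase $2$ to phase $0$ at time $0$;
- from phase $0$ at time $t$ to phase $1$ at time $t$;
- from phase $1$ at time $t$ to phase $0$ at time $t+1$.

So (R2) and (R3) can be read off the table. Under $D_\infty$, rule (R4) holds because $a_t\le\Omega$. Given the point and phase of name $1$, the classes $\mathrm{class}(1,2)$ and $\mathrm{class}(1,3)$ are independent and uniform. Hence $D_\infty(\mathcal I)=p$, which gives property 2.

For property 3, generate $D_T$ and $D_\infty$ from the same points and phases. The same atoms are revealed in both. Suppose that no name in $[3]$ works at a time later than $T$. Then a revealed $Q(y)$ has $\xi_y<a_t/d$ for some $t\le T$, so it is true in both models, and the two examples coincide. The supposition fails with probability at most
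$$3\sum_{t>T}2^{-t}/d\le2^{-T}.\qquad∎$$

**Proof of Theorem 11:** Lemmas 14 and 15 give $p_{\mathcal I}=p$ and $v_{\mathcal I}(p)=\Omega/d$. For small $\gamma$, put $\ell=\log_2(1/\gamma)-\log_2(3d)$ and $T=\mathrm{BB}(\ell)$. By Lemma 12,
$$v_{\mathcal I}(p)-D_T(Q(1))=\frac{\Omega-a_T}{d}\ge\frac{2^{-\ell}}d=3\gamma.$$
So Lemma 5 applies to $D_\infty$ and $D_T$. The distributions of $m$ examples are at distance at most $m2^{-T}$. Therefore $m\ge2^T/3$, which is at least $T$ once $T\ge4$. Condition II was used only for $\mathcal I$ and $\Theta(D_\infty)$. ∎

## 7 Strengthening the Lower Bound

One might attribute Theorem 11 to the demand for high accuracy, to the absence of logical entailment, or to the selective mask. We remove each of these in turn.

**Corollary 16:** *Consider the vocabulary and KB of Theorem 11.*

*(a) For every large $n$, some query $\alpha_n$ of the form "at least $j$ of $Q(1),\dots,Q(n)$ hold" satisfies*
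$$m_3(\alpha_n,0.4)\ge\mathrm{BB}\big(\tfrac12\log_2n-O(1)\big).$$

*(b) The sample lower bound of Theorem 11 also holds for the query $\mathcal I\lor Q(4)$, which $\mathcal I$ entails.*

**Proof:** (a) Put $\eta=\sqrt{10/n}$, define $\ell$ by $2^{-\ell}/d=\eta$, and let $T=\mathrm{BB}(\ell)$. Take $j=\lceil n(\Omega/d-\eta/2)\rceil$. If $D$ is symmetric and $D(\mathcal I)\ge p$, the $Q$-atoms are conditionally independent, each true with probability at least $\Omega/d$. This follows from Lemma 14 and de Finetti's theorem. Under $D_T$ they are independent, each true with probability at most $\Omega/d-\eta$.

Since $e^{-n\eta^2/2}<0.01$, Hoeffding's inequality gives $v_{\mathcal I}(p)\ge0.99$ and $D_T(\alpha_n)\le0.01$. Lemma 5 again yields $m\ge2^T/3$.

(b) Let $D$ be symmetric with $D(\mathcal I)=p$. Conditioned on $Q(4)$, the model on the remaining names is still symmetric. So $D(\mathcal I\mid Q(4))\le p$ by Lemma 14, and
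$$D(\mathcal I\lor Q(4))\ge p+(1-p)\Omega/d.$$
Under $D_T$ the two disjuncts are independent and $D_T(\mathcal I)\le p$, so the validity is at most $p+(1-p)a_T/d$. The gap in the proof of Theorem 11 thus shrinks only by the constant factor $1-p$. ∎

If the examples show all atoms over $[3]$, the validity of $Q(1)$ can simply be measured. We must then store the output of the computation where three individuals cannot see it. We use the parity of four-cycles, a statistic familiar from quasirandom graphs [Chung et al., 1989].

**Theorem 17:** *There are a finite vocabulary of unary and binary predicates and a query $\beta$ over $[4]$ for which every $(3,\gamma)$-learner needs $\mathrm{BB}(\log_2(1/\gamma)-O(1))$ examples, even if each example is promised to reveal exactly the atoms over $[3]$.*

**Proof:** Replace $Q$ by two binary predicates $S$ and $L$, and replace (R4) by the following rule.

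**(R4′)** If $x,y,z$ have phases $0,1,2$ respectively and $\mathrm{Acc}(x,y)$ holds, then $S(y,z)=L(x,y)\oplus L(x,z)$.

Its names have different phases, so the proof of Lemma 14 still gives $D(\mathcal I)\le p$ and both numbered properties. The query $\beta$ says that names $1,2$ have phase $1$, names $3,4$ have phase $2$, and
$$S(1,3)\oplus S(1,4)\oplus S(2,3)\oplus S(2,4)=0.$$

**Part I: the guarantee.** Suppose $D$ is symmetric and $D(\mathcal I)=p$. Let $s(y,z)=(-1)^{S(y,z)}$ if $y,z$ have phases $1,2$ respectively, and let $s(y,z)=0$ otherwise. The indicator of $\beta$ is
$$\tfrac12\big(\mathbf 1[\text{the phases are }1,1,2,2]+s(1,3)s(1,4)s(2,3)s(2,4)\big).$$
Average this expression over all quadruples in $[n]^4$, of which a vanishing fraction repeat a name. The average of the first term in parentheses tends to $1/81$. The average of the second is
$$\frac1{n^2}\sum_{y,y'\le n}\Big(\frac1n\sum_{z\le n}s(y,z)s(y',z)\Big)^2.$$
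The names $y$ of phase $1$ with $\mathrm{Acc}(x_t,y)$ have density $a_t/(3d)$. For two such names, (R4′) makes $s(y,z)s(y',z)$ constant over all $z$ of phase $2$. Their summand is thus the squared fraction of names of phase $2$, which tends to $1/9$. All other summands are nonnegative. So the lower limit is at least $a_t^2/(81d^2)$ for every $t$. By symmetry and Fatou's lemma,
$$v_{\mathcal I}(p)\ge\frac{1+\Omega^2/d^2}{162}.$$

**Part II: the distributions.** Extend the construction of Lemma 15 by giving each name $y$ an independent fair bit $f_y$.

- For $y$ of phase $1$ and $z$ of phase $2$, let $S(y,z)=f_y\oplus f_z$ if $\xi_y<a_T/d$. Otherwise let $S(y,z)$ be a fresh fair bit.
- For $x$ of phase $0$ working at time $t$, let $L(x,y)=f_y$ if $y$ has phase $2$, or if $y$ has phase $1$ and $\xi_y<a_t/d$.

All other $S$- and $L$-atoms are false. Rule (R4′) holds under $D_\infty$, so $\mathcal I$ is witnessed at rate $p$. Given the phases $1,1,2,2$, the parity in $\beta$ is zero if $\xi_1,\xi_2<a_T/d$, and is fair otherwise. Hence
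$$D_T(\beta)=\frac{1+a_T^2/d^2}{162}.$$

**Part III: three names see almost no difference.** Condition on the points and phases of $1,2,3$, and suppose that none of them works later than time $T$. Call $y\in[3]$ *critical* if it has phase $1$ and $a_T/d\le\xi_y<\Omega/d$. The definitions of $D_T$ and $D_\infty$ differ only on atoms $S(y,z)$ with $y$ critical and $z$ of phase $2$. If there are any such atoms over $[3]$, we have two cases.

- Exactly one name in $[3]$ has phase $2$. Then each critical $y$ has one such atom, and $f_y$ occurs in no other atom over $[3]$. Under both distributions, these atoms are independent fair bits, independent of all the other revealed atoms.
- Two names $z,z'$ have phase $2$, and the third name $y$ is critical. The only revealed atoms that remain random are $S(y,z)$ and $S(y,z')$. Under both distributions they are independent and fair.

So the conditional laws of the examples agree, and their overall distance is at most $2^{-T}$, as before. For $T=\mathrm{BB}(\ell)$, the gap in validity is at least
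$$\frac{\Omega^2-a_T^2}{162d^2}\ge\frac{\Omega\,2^{-\ell}}{162d^2}.$$
This exceeds $2\gamma$ for some $\ell=\log_2(1/\gamma)-O(1)$, and Lemma 5 gives $m\ge2^T/3$. ∎

**Discussion.** Our KB is witnessed at exactly its largest possible rate, and closeness to that rate is essential. If $w(\mathcal I)\le p_{\mathcal I}-\tau$, then convexity bounds the slope of $v_{\mathcal I}$ to the left of $w(\mathcal I)$ by $1/\tau$. Theorem 8 then meets condition II for this KB with $O(1/(\tau\gamma)^2)$ examples. Likewise, $O(1/\gamma^2)$ examples always reach the weaker target $v_{\mathcal I}(w(\mathcal I)-\gamma)-\gamma$. Over arbitrary distributions, slack in the rate and slack in the conclusion are interchangeable, because the guarantee is $p$ itself. Over symmetric distributions, from three names on, there is in general no computable conversion between them.

Two questions remain. Our rate exceeds $0.99$, but we do not know the sample complexity when condition II is required only for perfectly witnessed KBs. Also, Theorem 10 uses explicit knowledge only through a finite grounding. Its repair argument need not preserve an explicit KB imposed on the whole domain, and the bound for two names may change in that setting.

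## 8 Conclusions

We asked how far first-order implicit learning can be improved when the distribution, like the language, treats names symmetrically. For a fixed vocabulary and ground query, the best guarantee supported by a KB witnessed on fixed names can always be certified, to any accuracy, from finitely many examples. The worst-case cost is quadratic in $1/\gamma$ for one name and quartic for two. From three names on it grows like the busy beaver function, even for an atomic query and a learner with unlimited computational power. General methods that seek computable sample bounds in this setting must therefore settle for a weaker form of completeness, such as one with slack in the witnessing rate or one relative to bounded proofs.
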